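\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\title{A short proof of the lower bounds for testing\\ the completely depolarizing channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Jackson and Datta proved that certifying the completely depolarizing channel to diamond distance $\varepsilon$ takes
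(i) $\Omega(\din\dout/\varepsilon^2)$ queries for coherent adaptive testers, and
(ii) $\Omega(\max\{\din^{1.5}\dout,\din^2\}/\varepsilon^2)$ queries for coherent non-adaptive testers.
We derive both statements, for all $\din,\dout\ge2$ and $0<\varepsilon\le1$, from one hard family and one geometric series. The series gives both terms of (ii) at once, and its special case $\din=1$ gives (i). The proof uses no concentration of measure and treats odd and even dimensions together.
\end{abstract}

\tableofcontents

\section{Introduction}

The completely depolarizing channel $\N(X):=\tr(X)I/\dout$ discards a $\din$-dimensional input and returns the maximally mixed state in dimension $\dout$. Certifying it in diamond distance is hard for two reasons. A faulty channel may misbehave on only one unknown input direction, and on that input its output may deviate from $I/\dout$ in an unknown basis.

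\begin{problem}\label{prob:main}
Let $\din,\dout\ge2$ and $0<\varepsilon\le1$. A tester queries an unknown channel $\M$ from $\C^{\din}$ to $\C^{\dout}$. It must accept with probability at least $2/3$ under $H_0$ and at most $1/3$ under $H_1$, where
\[
H_0:\ \M=\N,\qquad\qquad H_1:\ \|\M-\N\|_\diamond\ge\varepsilon .
\]
\end{problem}

Ghosh, Jackson and Datta \cite{GJD26} proved three lower bounds for this problem against testers with quantum memory. Each bound is completed by its own estimate, and each is adjusted separately for odd $\dout$. This paper answers the following question affirmatively.

\begin{center}
\textit{Do all three bounds follow from one elementary estimate?}
\end{center}

\subsection{Results}

Theorem~\ref{thm:par} (non-adaptive testers) and Theorem~\ref{thm:seq} (adaptive testers) recover \cite[Theorems 1 and 4]{GJD26} over the whole parameter range. The bounds are theirs, and our contribution is the simpler proof. We do not optimize constants. The only outside results we use are the two standard Haar moment formulas in Section~\ref{sec:haar}.

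We keep the outline of \cite{GJD26}. The hard channel measures whether its input lies along a hidden vector, and it returns a perturbed state only if so. Such an outcome is a \emph{hit}. Runs with many hits are discarded by Markov's inequality, and the others are controlled by a second moment expanded over subsets of queries. The bound on each subset through the symmetric subspace is also from \cite{GJD26}. So is the idea of answering adaptive hits from a stock of copies, which they trace to Das and Wilde. Four changes remove most of the work needed to carry out this outline.

\begin{enumerate}
\item \emph{The overlap of two perturbations is an affine function of one trace.} We place a Haar unitary in an off-diagonal block, as in \cite{CLO22}, instead of conjugating by it. The moment bound we need then follows from $\E|\tr V|^{2j}\le j!$.

\item \emph{No cancellation is needed.} The $j$-th term of the second moment has denominator $\din(\din+1)\cdots(\din+j-1)$. This is at least $\din^j$, which gives the bound $\din^2/\varepsilon^2$. It is also at least $(\din^j\,j!)^{1/2}$, which absorbs the growth of the overlap moments and gives $\din^{1.5}\dout/\varepsilon^2$. No moment has to vanish, not even the first, so an odd dimension can be padded with a zero.

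\item \emph{The second moment is taken before the inputs are traced out.} The ancilla then drops out in one Cauchy--Schwarz step. Conditional ancilla states, inverses and weighted norms never appear.

\item \emph{The adaptive bound reuses the non-adaptive one.} We cut off acceptance probabilities instead of states. A cut-off adaptive run is then itself a non-adaptive tester of input dimension one.
\end{enumerate}

Table~\ref{tab:compare} compares the two proofs. As in \cite{GJD26}, the bounds extend to the \emph{state-replacement channels} $\mathsf R_\sigma(X):=\tr(X)\sigma$, where $\sigma$ is any state.

\begin{corollary}\label{cor:sr}
Let $\din,\dout\ge2$ and $0<\varepsilon\le1/2$. The bounds of Theorems~\ref{thm:par} and~\ref{thm:seq}, divided by $4$, hold for deciding whether $\M$ is a state-replacement channel or has diamond distance at least $\varepsilon$ from every such channel.
\end{corollary}

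The corollary is proved in Appendix~\ref{app:sr}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{lXX}
\hline
\textbf{Step} & \textbf{In \cite{GJD26}} & \textbf{Here}\\
\hline
Output moments & Lipschitz bound, Haar concentration and tail integration (App.~F) & Moments of $\tr V$ (Lemma~\ref{lem:overlap})\\
Second moment & Weighted norm with conditional ancilla states (App.~A) & Cauchy--Schwarz, Eqn.~\eqref{eq:cs}\\
$\din^{1.5}\dout$ bound & Beta integral in two regimes (App.~B) & Geometric series (Lemma~\ref{lem:low})\\
$\din^{2}$ bound & A second hard family (App.~D) & The same series\\
Odd $\dout$ & Separate analysis (Apps.~C--F) & No separate step\\
Adaptive bound & Recursive truncation map and a further $\chi^2$ estimate (Apps.~E, G) & Lemma~\ref{lem:low} with $\din=1$\\
\hline
\end{tabularx}
\caption{Ingredients of the two proofs.}
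\label{tab:compare}
\end{table}

\subsection{Related Work}

\paragraph{State Testing:}
For $\din=1$ the task becomes mixedness testing, which takes $\Theta(\dout/\varepsilon^2)$ copies \cite{OW15}. O'Donnell and Wadhwa \cite{OW25} gave a short proof of the lower bound by combining a quantum Ingster--Suslina method with Haar concentration. For $\din=1$, our second-moment calculation is an instance of their method. Doosti, Sweke and Wadhwa \cite[App.~A]{DSW26} applied the method to random sign perturbations. The off-diagonal Haar perturbation appears in work of Chen, Li and O'Donnell \cite[Eqn.~(2)]{CLO22} on incoherent measurements. We do not assume any lower bound for state testing.

\paragraph{Channel Testing:}
Fawzi, Flammarion, Garivier and Oufkir \cite{FFGO23} studied Problem~\ref{prob:main} for incoherent testers. They found the non-adaptive complexity $\widetilde\Theta(\din^2\dout^{1.5}/\varepsilon^2)$, using channels that deviate from $\N$ near one random input. Rosenthal et al.\ \cite{RASDG24} also hide an input direction to prove an $\Omega(\sqrt{\din}/\varepsilon)$ bound for every target channel against coherent adaptive testers. We know of no earlier proof of Theorems~\ref{thm:par} and~\ref{thm:seq} other than that of \cite{GJD26}.

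\section{Notation and Preliminaries}

\subsection{Operator and channel notation}

Write $[n]:=\{1,\dots,n\}$, $\tau:=I/\dout$ and $(d)_j:=d(d+1)\cdots(d+j-1)$. Query $i$ has input register $A_i\cong\C^{\din}$ and output register $B_i\cong\C^{\dout}$. Operators act as the identity on registers that are not mentioned. Norms are not halved. The only property of the diamond norm we use is that $\|\Phi\|_\diamond\ge\|\Phi(\varphi)\|_1$ for every state $\varphi$.

\subsection{Haar-random unitaries}\label{sec:haar}

Let $d,j\ge1$. If $v$ is a uniformly random unit vector in $\C^d$, then \cite{Mel24}
\begin{equation}\label{eq:sym}
\E\,|v\rangle\langle v|^{\otimes j}=\frac{j!}{(d)_j}\,\Pi_{\mathrm{sym}}\preceq\frac{j!}{(d)_j}\,I,
\end{equation}
where $\Pi_{\mathrm{sym}}$ projects onto the symmetric subspace. If $V$ is Haar-random in $U(d)$, then
\begin{equation}\label{eq:trace}
\E\,|\tr V|^{2j}\le j!.
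\end{equation}
Indeed, the left side is the trace of the projection $Y\mapsto\E\,V^{\otimes j}Y(V^\dagger)^{\otimes j}$. By Schur--Weyl duality, its range is spanned by the $j!$ permutations of the tensor factors. The exact value is given in \cite{Rai98}.

\subsection{Access models}

\begin{definition}[Coherent non-adaptive tester]\label{def:par}
The tester prepares a state $\Psi$ on $A_1\cdots A_nR$, where $R$ is an ancilla of any finite dimension. The unknown channel maps each $A_i$ to $B_i$. The tester then measures $\{F,I-F\}$ on $B_1\cdots B_nR$, where $0\preceq F\preceq I$, and accepts on outcome $F$.
\end{definition}

\begin{definition}[Coherent adaptive tester]\label{def:seq}
The tester makes its $n$ queries in sequence and keeps a quantum memory of any finite dimension. It may apply any channel to all its registers before, between and after the queries. It ends with a two-outcome measurement.
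\end{definition}

In either model we also allow randomized testers, that is, probabilistic mixtures of the testers above.

\section{Non-adaptive Coherent Lower Bound}

\begin{theorem}[Non-adaptive bound]\label{thm:par}
If a coherent non-adaptive tester solves Problem~\ref{prob:main} with $n$ queries, then
\[
n\ge\frac{\max\{\din^{1.5}\dout,\ \din^2\}}{1332\,\varepsilon^2}.
\]
\end{theorem}

The construction and the three lemmas below hold for all $\din\ge1$, $\dout\ge2$ and $0<\varepsilon\le1$. The case $\din=1$ is used in Section~\ref{sec:seq}.

\subsection{Hard family and validity checks}

\paragraph{Output states:}
Let $h:=\lfloor\dout/2\rfloor$. For $U\in U(h)$, define
\[
\gamma_U:=\frac1{2h}\begin{pmatrix}I&U\\U^\dagger&I\end{pmatrix}\oplus0_{\dout-2h},
\qquad
Z_U:=\dout\gamma_U-I,
\qquad
\rho_U:=(I+\varepsilon Z_U)\tau .
\]
The matrix $h\gamma_U$ is a projector of rank $h$. Hence $\gamma_U$ and $\rho_U=(1-\varepsilon)\tau+\varepsilon\gamma_U$ are states, and $Z_U$ is Hermitian and traceless.

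\paragraph{Channels:}
For a unit vector $v\in\C^{\din}$ and a state $\rho$, put $P:=|v\rangle\langle v|$ and
\[
\M_{v,\rho}(X):=\tr(PX)\,\rho+\tr((I-P)X)\,\tau .
\]
This channel measures $\{P,I-P\}$. It returns $\rho$ on outcome $P$ (a \emph{hit}) and $\tau$ otherwise (a \emph{miss}). The tester is not told the outcome. Note that $\M_{v,\tau}=\N$ for every $v$. The hard family is $\M_{v,\rho_U}$, with $v$ uniformly random and $U$ independent and Haar-random.

\paragraph{Diamond-distance check:}
Evaluating on the input $P$ gives
\begin{equation}\label{eq:far}
\|\M_{v,\rho_U}-\N\|_\diamond\ge\|\rho_U-\tau\|_1=2\varepsilon(1-h/\dout)\ge\varepsilon .
\end{equation}

Beyond these checks, we need one property of the output states.

\begin{lemma}[Output moments]\label{lem:overlap}
Let $U,U'$ be independent and Haar-random, and let $\beta:=\tr(Z_UZ_{U'})/\dout$. Then for every $j\ge1$,
\[
\frac{\E|\beta|^j}{(\din)_j}\le\Bigl(\frac6D\Bigr)^j,
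\qquad\text{where } D:=\max\bigl\{\sqrt{\din}\,\dout,\ \din\bigr\}.
\]
\end{lemma}

The proof is a short calculation, given in Appendix~\ref{app:overlap}.

\subsection{Reduction to runs with few hits}

Fix a tester and an integer $m\ge0$. Let $p_m(v,\rho)$ be the probability that, in a run on $\M_{v,\rho}$, the tester accepts \emph{and} at most $m$ hits occur. Define the \emph{low-hit gap}
\[
g_m:=\E_{v,U}\bigl[\,p_m(v,\tau)-p_m(v,\rho_U)\,\bigr].
\]

\begin{lemma}[Cut-off]\label{lem:cut}
Suppose an $n$-query tester, adaptive or not, accepts $\N$ with probability at least $2/3$ and every $\M_{v,\rho_U}$ with probability at most $1/3$. Then $g_m\ge1/6$ for $m=\lfloor6n/\din\rfloor$.
\end{lemma}

\begin{proof}
In a run on $\M_{v,\tau}=\N$, the unconditional state $\varphi_i$ of the $i$-th input does not depend on $v$. The expected number of hits, averaged over $v$, is therefore $\sum_i\E_v\tr(P\varphi_i)=n/\din$. By Markov's inequality, more than $m$ hits occur with probability at most $n/(\din(m+1))\le1/6$. Thus $\E_v\,p_m(v,\tau)\ge2/3-1/6$, whereas $p_m(v,\rho_U)\le1/3$ for all $v,U$.
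\end{proof}

\subsection{Upper bound on the low-hit gap}

\begin{lemma}[Low-hit bound]\label{lem:low}
Every non-adaptive tester satisfies
\[
g_m^2\le\sum_{j=1}^m\Bigl(\frac{6m\varepsilon^2}{D}\Bigr)^j .
\]
In particular, $g_m\ge1/6$ implies $m\ge D/(222\,\varepsilon^2)$.
\end{lemma}

\begin{proof}
The gap of a randomized tester is an average of gaps, so we may fix $\Psi$ and $F$ as in Definition~\ref{def:par}. Let $\omega:=\Psi\otimes\tau^{\otimes n}$, a state on the inputs, the ancilla and the outputs together. Write $P_i$ for $P$ acting on $A_i$, and $Z_i$ for $Z_U$ acting on $B_i$.

\medskip\noindent\textbf{Step 1: Expansion.}
For $T\subseteq[n]$, let $\Pi_T:=\prod_{i\in T}P_i\prod_{i\notin T}(I-P_i)$. These projectors sum to $I$. In a run on $\M_{v,\rho_U}$, the probability that the set of hits is $T$ and the tester accepts equals
\[
\tr\Bigl[F\,\Pi_T\prod_{i\in T}(I+\varepsilon Z_i)\,\omega\Bigr]
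=\sum_{S\subseteq T}\varepsilon^{|S|}\tr\Bigl[F\,\Pi_T\prod_{i\in S}Z_i\;\omega\Bigr].
\]
The term $S=\emptyset$ is the corresponding probability for $\M_{v,\tau}$. Sum over $|T|\le m$ and average over the independent $v$ and $U$. This gives $g_m=-\tr(FX\omega)$, where
\[
X:=\sum_{1\le|S|\le m}\varepsilon^{|S|}\,Q_S\otimes\bar Z_S,
\qquad
Q_S:=\E_v\sum_{T\supseteq S,\ |T|\le m}\Pi_T,
\qquad
\bar Z_S:=\E_U\prod_{i\in S}Z_i .
\]

\medskip\noindent\textbf{Step 2: Cauchy--Schwarz.}
Since every $Z_U$ is traceless, $\tr(\bar Z_S\bar Z_{S'}\tau^{\otimes n})=0$ for $S\ne S'$. For $S=S'$ this trace equals $\E\beta^{|S|}$. The operator $X$ is Hermitian and $\tr(F^2\omega)\le1$, so
\begin{equation}\label{eq:cs}
g_m^2\le\tr(F^2\omega)\,\tr(X^2\omega)
\le\sum_{j=1}^m\varepsilon^{2j}\,\E|\beta|^j\sum_{|S|=j}\tr(Q_S^2\Psi).
\end{equation}

\medskip\noindent\textbf{Step 3: Counting.}
For sets of size $j$ we have
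\[
0\preceq Q_S\preceq\E_v\prod_{i\in S}P_i\preceq\frac{j!}{(\din)_j}\,I,
\qquad\quad
\sum_{|S|=j}Q_S=\E_v\sum_{|T|\le m}\binom{|T|}{j}\Pi_T\preceq\frac{m^j}{j!}\,I .
\]
The first chain drops the condition $|T|\le m$ and applies Eqn.~\eqref{eq:sym}. It implies $Q_S^2\preceq\frac{j!}{(\din)_j}Q_S$. Together with the second, this yields $\sum_{|S|=j}Q_S^2\preceq\frac{m^j}{(\din)_j}I$. By Eqn.~\eqref{eq:cs} and Lemma~\ref{lem:overlap},
\[
g_m^2\le\sum_{j=1}^m(m\varepsilon^2)^j\,\frac{\E|\beta|^j}{(\din)_j}
\le\sum_{j=1}^m\Bigl(\frac{6m\varepsilon^2}{D}\Bigr)^j .
\]
If $m<D/(222\,\varepsilon^2)$, then the ratio of the series is below $1/37$ and its sum is below $1/36$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:par}}

\begin{proof}
Let $m:=\lfloor6n/\din\rfloor$. Eqn.~\eqref{eq:far} and Lemma~\ref{lem:cut} give $g_m\ge1/6$. Lemma~\ref{lem:low} then gives $6n/\din\ge m\ge D/(222\,\varepsilon^2)$, which is the claimed bound.
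\end{proof}

\section{Adaptive Coherent Lower Bound}\label{sec:seq}

\begin{theorem}[Adaptive bound]\label{thm:seq}
If a coherent adaptive tester solves Problem~\ref{prob:main} with $n$ queries, then
\[
n\ge\frac{\din\dout}{1332\,\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Let $m:=\lfloor6n/\din\rfloor$. As before, $g_m\ge1/6$ by Eqn.~\eqref{eq:far} and Lemma~\ref{lem:cut}.

Given $m$ copies of an unknown state $\rho$, draw $v$ and run the tester, answering each query by measuring $\{P,I-P\}$. On a miss, return a fresh copy of $\tau$. On a hit, return the next unused copy of $\rho$, or stop and reject if none is left. If the run finishes, output the tester's decision. Unused copies remain in a product state with all other registers, so until an $(m+1)$-st hit this is exactly a run on $\M_{v,\rho}$. The procedure therefore accepts with probability $\E_v\,p_m(v,\rho)$.

None of its operations depends on $\rho$, so the procedure is a two-outcome measurement on $\rho^{\otimes m}$. In input dimension one, every query is a hit and returns a copy of $\rho$. The procedure is thus an $m$-query non-adaptive tester for input dimension one. It never has more than $m$ hits, so its own low-hit gap is
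\[
\E_v\,p_m(v,\tau)-\E_{v,U}\,p_m(v,\rho_U)=g_m\ge1/6 .
\]
In input dimension one we have $D=\dout$, and Lemma~\ref{lem:low} gives $6n/\din\ge m\ge\dout/(222\,\varepsilon^2)$.
\end{proof}

\appendix

\section{Output moment bound}\label{app:overlap}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
The matrix $V:=U^\dagger U'$ is Haar-random in $U(h)$. Multiplying the blocks gives
\[
\beta=\dout\tr(\gamma_U\gamma_{U'})-1=\frac{\dout-2h}{2h}+\frac{\dout}{2h^2}\operatorname{Re}\tr V .
\]
Since $0\le\dout-2h\le1$ and $\dout\le3h$, it follows that
\[
|\beta|\le\frac{1+3|\tr V|}{2h}.
\]
We bound the trace in two ways. First, $|\tr V|\le h$ gives $|\beta|\le2$. Second, Eqn.~\eqref{eq:trace} and Cauchy--Schwarz give $\E|\tr V|^j\le\sqrt{j!}$. By Minkowski's inequality, $(\E|\beta|^j)^{1/j}\le(2/h)(j!)^{1/(2j)}$, and $2/h\le6/\dout$. Hence
\[
\E|\beta|^j\le2^j
\qquad\text{and}\qquad
\E|\beta|^j\le\sqrt{j!}\,(6/\dout)^j .
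\]
The product $(\din)_j$ is at least $\din^j$ and at least $j!$, so it is also at least $(\din^j\,j!)^{1/2}$. Dividing the first estimate by $\din^j$ and the second by $(\din^j\,j!)^{1/2}$, we obtain
\[
\frac{\E|\beta|^j}{(\din)_j}\le\min\Bigl\{\frac2{\din},\ \frac6{\sqrt{\din}\,\dout}\Bigr\}^j\le\Bigl(\frac6D\Bigr)^j. \qedhere
\]
\end{proof}

\section{Proof of the corollary}\label{app:sr}

\begin{proof}[Proof of Corollary~\ref{cor:sr}]
Build $\rho_U$ with $2\varepsilon\le1$ in place of $\varepsilon$. The channel $\M_{v,\rho_U}$ sends $v$ to $\rho_U$ and any unit vector orthogonal to $v$ to $\tau$. So for every state $\sigma$, Eqn.~\eqref{eq:far} gives
\[
\|\M_{v,\rho_U}-\mathsf R_\sigma\|_\diamond\ge\max\{\|\rho_U-\sigma\|_1,\|\tau-\sigma\|_1\}\ge\tfrac12\|\rho_U-\tau\|_1\ge\varepsilon .
\]
Since $\N=\mathsf R_\tau$, a tester for the membership problem with success probability $2/3$ meets the hypothesis of Lemma~\ref{lem:cut}. The proofs of Theorems~\ref{thm:par} and~\ref{thm:seq} use correctness only through that hypothesis, so they apply with parameter $2\varepsilon$.
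\end{proof}

\end{document}
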